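# An Exact Formula for the Linear Separability of Equiprobable Classes Under Translation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Draw $n$ points independently from a density in $d$-space, classify them by tossing a fair coin, and translate one class by a vector $w$. Bruckstein and Cover showed that the probability of linear separability cannot decrease as $w$ is lengthened. We find this probability exactly. Almost surely, the number of nonseparable classifications is twice the number of subsets of size $d+2, d+4,\dots$ whose convex hull meets its own translate by $w$. The probability of nonseparability is therefore a mixture of indicator functions of symmetric convex bodies. This determines when one random translation is at least as helpful as another for every density and sample size, and it gives a sharp lower bound on the gain from translation. Monotonicity can fail when the classes are not equiprobable. For spherically symmetric unimodal densities, we prove that it holds for all class sizes and at every margin.**

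***Index Terms*—Convex sets, difference body, Euler characteristic, linear separability, monotonicity, pattern classification.**

## I. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^d$ with a common density $f$. Let the classifications $\theta_1,\theta_2,\dots\in\{0,1\}$ be fair coin tosses, independent of each other and of the $X_i$. For a fixed $w\in R^d$, we observe the patterns $X_i+\theta_iw$, $i=1,\dots,n$. The sample is linearly separable if, for some vector $v$ and constant $T$,

$$
v\cdot(X_i+w)>T\ \text{ when }\theta_i=1,\qquad v\cdot X_i<T\ \text{ when }\theta_i=0. \tag{1}
$$

Write $P(n,w)$ for the probability of this event, and put

$$
C(n,j)=\frac1{2^{n-1}}\sum_{i=0}^{j}\binom{n-1}{i},\qquad C(n,\infty)=1 .
$$

The first assertion below is due to Cover [1], and the second to Bruckstein and Cover [2].

*Theorem 1:* $P(n,0)=C(n,d)$, and $P(n,tw)$ is nondecreasing in $t\ge0$.

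The proof in [2] matches each loss of separability with a simultaneous gain, and does not count the gains that are left over. A formula for the probability is given there for $d=1$. The later inequality of Wagner and Welzl [3] implies that $C(n,d)$ is a lower bound for any two class densities, but it does not compare two nonzero translations. Exact formulas for related problems have been found for Gaussian data [4], [5], and general bounds in terms of halfspace depth appear in [6]. A recent treatment of distribution-free formulas by matching losses with gains is [7].

We evaluate $P(n,w)$ for every density and dimension. Let $K_k$ be the convex hull of $X_1,\dots,X_k$, and let $D_k=K_k-K_k$ be its difference body. Thus $w\in D_k$ if and only if $K_k$ meets $K_k+w$. Equivalently, $w\notin D_k$ if and only if the $k$ points lie strictly between some hyperplane and its translate by $w$.

*Theorem 2:* For every density $f$, every $n\ge1$, and every $w\in R^d$,

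$$
P(n,w)=1-\frac1{2^{n-1}}\sum_{k=d+2,\,d+4,\,\dots}\binom nk\Pr\{w\in D_k\}. \tag{2}
$$

Equivalently, let $d_w$ be the least $j\in\{d,d+2,d+4,\dots\}$ such that $w\in D_{j+2}$, with $d_w=\infty$ if there is none. Then

$$
P(n,w)=E\,C(n,d_w). \tag{3}
$$

Translation thus has exactly the effect of adding a random even number of dimensions, whose distribution does not depend on $n$. Both parts of Theorem 1 follow, because $D_k$ is convex and contains the origin.

Convexity gives more than monotonicity along rays. Suppose the translation is a random vector $W$, common to the whole class and independent of the $X_i$ and $\theta_i$.

*Theorem 3:* For two such random translations $W$ and $W'$, the inequality $E\,P(n,W)\le E\,P(n,W')$ holds for every density $f$ and every $n$ if and only if

$$
\Pr\{W\in B\}\ge\Pr\{W'\in B\}\quad\text{for every convex body }B=-B. \tag{4}
$$

Condition (4) is Sherman's peakedness order [8]. The theorem of [2] is the case $W=sw$, $W'=tw$, with $0\le s\le t$.

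Section II proves a counting identity for arbitrary point sets and deduces Theorem 2. Section III proves Theorem 3 and other consequences. Section IV treats unequal classes.

## II. Proof of Theorem 2

As in [2], we fix the points and count classifications. Let $x_1,\dots,x_n$ be any points of $R^d$. They need not be distinct or in general position. For a nonempty $S\subseteq\{1,\dots,n\}$, let $K_S$ be the convex hull of the $x_i$, $i\in S$, and let $D_S=K_S-K_S$. We write ri for relative interior.

*Definition:* Let $N(w)$ be the number of $\theta\in\{0,1\}^n$ for which the classified patterns $x_i+\theta_iw$ are not linearly separable. Call $S$ *odd* if $|S|-1-\dim K_S$ is odd.

*Geometric Theorem:* For all $x_1,\dots,x_n$ and $w$,

$$
N(w)=2\,\#\{S\text{ odd}: w\in\operatorname{ri}D_S\}+\#\{S: w\in D_S\setminus\operatorname{ri}D_S\}. \tag{5}
$$

At $w=0$ this is equivalent to Winder's count of the regions of a hyperplane arrangement [9]. We use the Euler characteristic, a standard tool for such counts [10]. It also yields Cowan's inclusion-exclusion identities for convex hulls [11], [12].

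*Proof:* We begin with a homogeneous statement. Let $a_1,\dots,a_n,u$ be any vectors in $R^m$. Let $B_S=\operatorname{conv}\{\pm a_i:i\in S\}$ and $r_S=\dim B_S$. We claim that

$$
\begin{aligned}
&\#\{\epsilon\in\{\pm1\}^n:u\in\operatorname{conv}(\epsilon_1a_1,\dots,\epsilon_na_n)\}\\
&\qquad=\sum_{S\ne\emptyset}\Big[1\{u\in B_S\}-(-1)^{|S|-r_S}\,1\{u\in\operatorname{ri}B_S\}\Big].
\end{aligned}\tag{6}
$$

The signs of the $2n$ linear forms $v\mapsto v\cdot(u\pm a_i)$ partition $R^m$ into relatively open convex cells. For a function $g$ that is constant on each cell $F$, put

$$
\chi(g)=\sum_F(-1)^{\dim F}g(F).
$$

This is linear in $g$. We need two facts about a nonempty union of cells $A$.

(a) If $A$ is convex and relatively open, then $\chi(1_A)=(-1)^{\dim A}$. To see this, cut $A$ by the hyperplanes one at a time. A piece of dimension $j$ that is cut is replaced by two pieces of dimension $j$ and one of dimension $j-1$, which leaves the alternating sum unchanged.

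(b) If $A$ is a closed cone defined by weak inequalities in these forms, and is not a linear subspace, then $\chi(1_A)=0$. By (a), $\chi(1_A)$ is the alternating sum of the face numbers of $A$. This vanishes by Euler's relation for polyhedral cones (see, e.g., [13]).

For each $\epsilon$, consider the open convex cone

$$
A_\epsilon=\{v: v\cdot u>\epsilon_i\,v\cdot a_i\text{ for all }i\}.
$$

It is nonempty exactly when $u\notin\operatorname{conv}(\epsilon_1a_1,\dots,\epsilon_na_n)$. Define also

$$
U_i=\{v:v\cdot u>|v\cdot a_i|\},\qquad V_i=\{v:v\cdot u\le-|v\cdot a_i|\},
$$

and let $U_S$ and $V_S$ be the intersections of these sets over $i\in S$. The inequality $v\cdot u>\epsilon_i\,v\cdot a_i$ holds for both signs $\epsilon_i$ on $U_i$, for neither sign on $V_i$, and for exactly one sign elsewhere. Hence

$$
\sum_\epsilon1_{A_\epsilon}=\prod_{i=1}^n\big(1+1_{U_i}-1_{V_i}\big)
=1+\sum_{S\neq\emptyset}\big(1_{U_S}+(-1)^{|S|}1_{V_S}\big). \tag{7}
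$$

All mixed terms in the expansion vanish, because $v\cdot u>0$ on every $U_i$ and $v\cdot u\le0$ on every $V_j$.

The open cone $U_S$ is nonempty exactly when $u\notin B_S$. By (a),

$$
\chi(1_{U_S})=(-1)^m\,1\{u\notin B_S\}.
$$

The cone $V_S$ consists of the $v$ such that $v\cdot u\le v\cdot b$ for all $b\in B_S$. If $u\in\operatorname{ri}B_S$, such a form is constant on $B_S$, and hence zero there. In that case $V_S$ is the subspace orthogonal to $B_S$, of dimension $m-r_S$. If $u\notin\operatorname{ri}B_S$, the separation theorem gives a $v\in V_S$ with $v\cdot u<v\cdot b$ for some $b\in B_S$. Then $-v\notin V_S$, so $V_S$ is not a subspace. By (a) and (b),

$$
\chi(1_{V_S})=(-1)^{m-r_S}\,1\{u\in\operatorname{ri}B_S\}.
$$

Applying $(-1)^m\chi$ to (7) now gives

$$
\#\{\epsilon:A_\epsilon\neq\emptyset\}=1+\sum_{S\ne\emptyset}\Big[1\{u\notin B_S\}+(-1)^{|S|-r_S}\,1\{u\in\operatorname{ri}B_S\}\Big].
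$$

Subtracting this from $2^n$ proves (6).

To obtain (5), take $m=d+1$, $a_i=(x_i,1)$, $u=(w/2,0)$, and $\epsilon_i=1-2\theta_i$. A pair $(v,T)$ satisfies (1) for the points $x_i$ if and only if $(v,\ v\cdot w/2-T)\in A_\epsilon$. The left side of (6) is therefore $N(w)$.

On the right side, $r_S=\dim K_S+1$. The hyperplane on which the last coordinate vanishes cuts $B_S$ in $\frac12D_S\times\{0\}$. Since this hyperplane contains the point $0\in\operatorname{ri}B_S$, it cuts $\operatorname{ri}B_S$ in $\frac12\operatorname{ri}D_S\times\{0\}$. If $w\in\operatorname{ri}D_S$, the term of $S$ in (6) is thus $2$ when $S$ is odd and $0$ otherwise. The term is $1$ if $w\in D_S\setminus\operatorname{ri}D_S$, and $0$ if $w\notin D_S$. This gives (5). ∎

We now let the points be drawn from $f$, and check that the last term of (5) vanishes almost surely. If $u\in B_S\setminus\operatorname{ri}B_S$, then $u$ lies in a proper face of $B_S$. This face has dimension at most $m-1$, and it cannot contain both $a_i$ and $-a_i$. By Carathéodory's theorem, $u$ is a convex combination of at most $m$ vectors $\epsilon_ia_i$ with distinct indices. The corresponding vectors

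$$
u-\epsilon_ia_i=-\epsilon_i\,(X_i-\epsilon_iw/2,\ 1)
$$

are then linearly dependent. There are at most $d+1$ of them, so this has probability zero.

The $X_i$ are also almost surely in general position, so the odd sets are those of size $d+2,d+4,\dots$. Since $1-P(n,w)=2^{-n}E\,N(w)$, taking expectations in (5) gives (2).

Finally, the sets $D_k$ increase with $k$. For $k\in\{d+2,d+4,\dots\}$ we therefore have $w\in D_k$ exactly when $k\ge d_w+2$. Pascal's rule gives

$$
\frac1{2^{n-1}}\sum_{k=j+2,\,j+4,\,\dots}\binom nk=1-C(n,j), \tag{8}
$$

and (3) follows. Theorem 2 is proved.

The homogeneous identity answers a related question. Let $Z_1,Z_2,\dots$ be independent with a common even density on $R^d$. Apply (6) with $m=d$ and $a_i=Z_i$, discarding boundaries as above. For every $u\in R^d$, we obtain

$$
\Pr\{u\in\operatorname{conv}(Z_1,\dots,Z_n)\}
=\frac1{2^{n-1}}\sum_{k=d+1,\,d+3,\,\dots}\binom nk\Pr\{u\in\operatorname{conv}(\pm Z_1,\dots,\pm Z_k)\}. \tag{9}
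$$

Wendel's theorem [14] is the case $u=0$.

## III. Proof of Theorem 3 and Other Consequences

For $k\ge d+2$, the set $D_k$ is almost surely a symmetric convex body. If (4) holds, conditioning on $D_k$ gives $\Pr\{W\in D_k\}\ge\Pr\{W'\in D_k\}$. Then (2) gives $E\,P(n,W)\le E\,P(n,W')$.

For the converse, fix a convex body $B=-B$ and let $f$ be uniform on $\frac12B$. If $w\notin\operatorname{int}B$, the interiors of $\frac12B$ and $\frac12B+w$ are disjoint, so $P(n,w)=1$. If $w\in\operatorname{int}B$, these interiors share a point. That point almost surely lies in the convex hulls of both classes for all large $n$, so $P(n,w)\to0$. Letting $n\to\infty$ in the assumed inequality gives

$$
\Pr\{W\in\operatorname{int}B\}\ge\Pr\{W'\in\operatorname{int}B\}.
$$

Apply this to $(1+\delta)B$ and let $\delta\downarrow0$ to get (4). Theorem 3 is proved.

Anderson [15] showed that (4) holds for $W=V+sw$ and $W'=V+tw$, $0\le s\le t$, whenever $V$ has an even density with convex superlevel sets. Monotonicity therefore survives such a random error in the translation. He also showed that (4) holds for centered Gaussian vectors whose covariances $\Sigma,\Sigma'$ have $\Sigma'-\Sigma$ positive semidefinite. Thus, for every $f$, enlarging the covariance of a centered Gaussian translation cannot reduce separability.

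We next remove the density assumption.

*Corollary 1:* Let $X_1,\dots,X_n$ have any joint distribution, independent of the fair classifications, and let $w\ne0$. There is a countable set $\mathcal E\subset(0,\infty)$ such that $P(n,tw)$ is nondecreasing on $[0,\infty)\setminus\mathcal E$.

*Proof:* Since $0\in\operatorname{ri}D_S$, the first term of (5), evaluated at $tw$, is nonincreasing in $t$. For the same reason, $tw\in D_S\setminus\operatorname{ri}D_S$ for at most one $t\ge0$, and never for $t=0$. For each $S$, these boundary events are disjoint for different $t$, so only countably many have positive probability. ∎

The exceptional set is needed. If $X_1,X_2$ are independent and uniform on $\{0,1\}$, then $P(2,1)=7/8$, while $P(2,t)=1$ for all other $t>0$.

In the remaining corollaries, the $X_i$ are again independent with density $f$.

*Corollary 2:* Suppose $f$ is positive on a connected open set $G$ and zero elsewhere. If $n\ge d+2$ and $w\ne0$, then $P(n,tw)$ is strictly increasing in $t\ge0$ as long as it is less than $1$.

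*Proof:* Let $\Omega$ be the set of tuples in $G^{d+2}$ that affinely span $R^d$. It is open and connected, since the excluded tuples lie in an algebraic set of codimension two. On $\Omega$, the function $\tau=\max\{t:tw\in D_{d+2}\}$ is continuous and takes arbitrarily small values.

Suppose $P(n,sw)=P(n,tw)$ with $0\le s<t$. Each term of (2) is monotone, so the term $k=d+2$ gives $\Pr\{s<\tau<t\}=0$. The open set $\{s<\tau<t\}$ is therefore empty, and connectedness gives $\tau\le s$ throughout $\Omega$. By (2), $P(d+2,tw)=1$. Kirchberger's theorem [16] states that a classified set is separable if every $d+2$ of its points are. Hence $P(n,sw)=P(n,tw)=1$. ∎

*Corollary 3:* Write the infimum of the error probabilities of linear decision rules for the two classes as $(1-\psi)/2$. Then

$$
P(n,w)\ge C(n,d)+\frac1{2^{n-1}}\sum_{k=d+2,\,d+4,\,\dots}\binom nk\psi^k. \tag{10}
$$

For every $d$ and every $\alpha\in(0,1)$, there is a sequence of pairs $(f,w)$ along which $\psi\to\alpha$ and the two sides of (10) have the same limit for every $n$.

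*Proof:* The number $\psi$ is the supremum of the probabilities of the slabs $\{T-v\cdot w<v\cdot X_1<T\}$. If $X_1,\dots,X_k$ lie in one such slab, then $w\notin D_k$. Hence $\Pr\{w\notin D_k\}\ge\psi^k$, and (10) follows from (2) and (8).

For sharpness, take $w=(0,\dots,0,\delta)$. Let $f$ be uniform on the thin box $[0,1]^{d-1}\times[0,\delta]$ with weight $\alpha$, and uniform on $[0,1]^d$ with weight $1-\alpha$. Then $\alpha\le\psi\le\alpha+\delta$. If all $k\ge d+2$ points come from the thin box, then almost surely $w\notin D_k$. Otherwise, as the box is flattened, the points converge to a configuration that almost surely spans $R^d$ affinely, so $w\in D_k$ for small $\delta$. Thus $\Pr\{w\notin D_k\}\to\alpha^k$ as $\delta\downarrow0$. ∎

Formula (2) also compares different densities.

*Corollary 4:* Let $w\neq0$. On every line parallel to $w$, replace $f$ by its symmetric decreasing rearrangement about the hyperplane $w^\perp$. This does not decrease $P(n,w)$.

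*Proof:* Write $X_i=y_i+h_iw/|w|$ with $y_i\perp w$, and fix $y_1,\dots,y_k$. Then $w\notin D_k$ if and only if $|h_i-\ell(y_i)|<|w|/2$ for some affine function $\ell$ and all $i$. The set of such $h\in R^k$ is the sum of a centered open cube and a subspace. It is therefore a finite intersection of symmetric slabs $\{|c\cdot h|<1\}$.

The Brascamp–Lieb–Luttinger inequality [17] states that $\int\prod_jg_j(c_j\cdot h)\,dh$ does not decrease when the nonnegative functions $g_j$ are replaced by their symmetric decreasing rearrangements. Apply it to the indicators of these slabs and the functions $h_i\mapsto f(y_i+h_iw/|w|)$, and integrate over the $y_i$. This shows that $\Pr\{w\notin D_k\}$ does not decrease, and (2) finishes the proof. ∎

## IV. An Open Question on Unequal Classes

The fair coin cannot be dropped for general densities. Let $\Pr\{\theta_i=1\}=p=1-q$, with $0<p<1$. Take $d=1$, $n=3$, and $f(x)=e^{-x}$ for $x>0$, with distribution function $F$. Separability fails when one pattern lies between two patterns of the other class. This has probability

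$$
6pq\,[\,qR(w)+pR(-w)\,],\qquad R(w)=E\big[F(X_1+w)(1-F(X_1+w))\big].
$$

Since $R'(0)=\int f^2(1-2F)=1/6$, the probability of separability has derivative $pq(p-q)$ at $w=0$. For $p\ne1/2$, it therefore decreases in one of the two directions.

We ask whether monotonicity holds for all class sizes when the density is even and log-concave. We have not settled this. For spherically symmetric densities, unimodality is enough and the conclusion is stronger.

*Theorem 4:* Let $g_0$ and $g_1$ be densities on $R^d$ that are nonincreasing functions of $|x|$. Draw $n_0\ge1$ patterns from $g_0(x)$ and $n_1\ge1$ patterns from $g_1(x-w)$, all independently. Let $M(w)$ be the distance between the convex hulls of the two classes. Then, for every $\gamma\ge0$, $\Pr\{M(w)>\gamma\}$ is a nondecreasing function of $|w|$.

The case $\gamma=0$ is linear separability. Averaging over the class sizes covers every prior $p$.

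*Proof:* Write the patterns as $X_i$ and $w-Y_j$, where $X_i$ has density $g_0$ and $Y_j$ has density $g_1$. Then $M(w)$ is the distance from $w$ to the polytope

$$
K=\operatorname{conv}\{X_i\}+\operatorname{conv}\{Y_j\}.
$$

It suffices to treat $\gamma>0$ and then let $\gamma\downarrow0$. Let $K^\gamma$ be the set of points within distance $\gamma$ of $K$. By rotation invariance, $\Pr\{w\in K^\gamma\}=Q(|w|)$ for some function $Q$. This function is continuous, since translation of a density is continuous in $L^1$. We must show that $Q$ is nonincreasing.

Let $\phi\ge0$ be smooth with compact support in $(0,\infty)$. Apply the divergence theorem to the field $\phi(|x|)x$ on $K^\gamma$ and take expectations. With $\omega_d$ the area of the unit sphere and $\nu$ the outer normal, we get

$$
\omega_d\int_0^\infty Q(r)\,\big(r^d\phi(r)\big)'\,dr
=E\int_{\partial K^\gamma}\phi(|x|)\,x\cdot\nu(x)\,dS. \tag{11}
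$$

It is enough to show that the right side is nonnegative for all such $\phi$. The part of a convex surface inside a ball has area at most that of the ball's boundary. This gives the absolute integrability needed to interchange the integrals below.

For nonempty index sets $I$ and $J$, put

$$
F_{IJ}=\operatorname{conv}\{X_i:i\in I\}+\operatorname{conv}\{Y_j:j\in J\}.
$$

Let $L$ be the span of the differences $X_i-X_{i'}$ within $I$ and $Y_j-Y_{j'}$ within $J$. For a unit vector $v\perp L$, let $a$ be the common value of $v\cdot X_i$ on $I$, and let $b$ be the common value of $v\cdot Y_j$ on $J$.

Each point of $\partial K^\gamma$ has the form $y+\gamma v$, where $v$ is its outer normal and $y$ lies in the face of $K$ exposed by $v$. This face is $F_{IJ}$, where $I$ and $J$ are the sets of indices that maximize $v\cdot X_i$ and $v\cdot Y_j$. The surface integral in (11) is therefore the sum, over $I,J$ with $L\ne R^d$, of

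$$
\gamma^{\,d-1-\dim L}\int 1\{v\cdot X_i<a\text{ for }i\notin I,\ \ v\cdot Y_j<b\text{ for }j\notin J\}\;H(a+b+\gamma)\,dv. \tag{12}
$$

Here $dv$ is surface measure on the unit sphere of $L^\perp$, and

$$
H(s)=s\int_{F'}\phi\Big(\sqrt{|y|^2+s^2}\Big)\,dy,
$$

where $F'$ is the projection of $F_{IJ}$ on $v^\perp$ and $dy$ is Lebesgue measure of dimension $\dim L$. Measures of dimension zero are counting measures. The function $H$ is bounded, odd, and nonnegative for $s\ge0$.

Fix $I$ and $J$, and condition on the differences that span $L$. Fix $v$, and condition further on the components orthogonal to $v$ of the points indexed by $I$ and $J$. This determines $H$. The variables $a$ and $b$ are conditionally independent. The density of $a$ is proportional to $\prod_{i\in I}g_0(\xi_i+av)$, with fixed $\xi_i\perp v$. It is thus even and nonincreasing in $|a|$, and the same holds for $b$. Averaging the indicator in (12) over the remaining points gives a nonnegative nondecreasing function of $a$ times such a function of $b$.

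An even unimodal density is a mixture of indicators of intervals $[-r,r]$. A nonnegative nondecreasing function is, almost everywhere, a mixture of indicators of half-lines $(c,\infty)$, with $c\ge-\infty$. Their product is therefore a mixture of indicators of bounded intervals with nonnegative midpoints.

We may thus assume that $a$ and $b$ are independent and uniform on two such intervals. Then $a+b+\gamma$ has a density $\rho$ that is symmetric and unimodal about a nonnegative point. Hence $\rho(s)\ge\rho(-s)$ for $s>0$, and

$$
E\,H(a+b+\gamma)=\int_0^\infty H(s)\,[\rho(s)-\rho(-s)]\,ds\ge0 .
$$

Every term (12) therefore has nonnegative expectation. By (11), $Q$ is nonincreasing. ∎
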